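# Identifying Latent-Augmented Fairness Policies from Small Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair data pre-processing can be guided by a latent attribute that is independent of the sensitive attributes and is measured by two inadmissible proxies. The known identifiability guarantee for such a policy takes the data distribution in each stratum of the conditioning attributes as given. In a wide table, however, a stratum may hold only a few records. We determine exactly how many records per stratum are needed when the proxies may behave differently in every stratum.

For a binary label and $\tau\ge3$ latent states, the answer is $2\tau+1$. With $2\tau$ records, the label rates of the states are identified but their weights need not be. With $2\tau-1$, any two policies with the same base rate can produce identically distributed data. For a general label table of rank $k<\tau$, the threshold is $2(\tau-k)+5$, and at full rank it is $4$. For binary labels and $K$ strata, we also give a linear-time estimator that attains the optimal sample complexity, which is $\Theta(K^{2\tau/(2\tau+1)})$ at fixed accuracy.

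## 1 Introduction

Models trained on historical records inherit the biases of those records. One remedy is to specify which causal pathways may influence the label and to repair the data accordingly before training [2]. Such a repair can also remove legitimate information that reaches the table only through inadmissible attributes.

Zheng, Jiang and Tan [1] address this loss with LatentPre. Their policy adds a latent attribute $L$ with $\tau$ states. It is independent of the sensitive attributes and affects the label and two blocks of inadmissible attributes, which serve as its proxies. They prove generic identifiability by conditioning on each value of the proxies' observed parents and applying tensor decomposition [3, 4].

### 1.1 Latent Policies in Wide Tables

The observed parents of the proxies include all sensitive, all admissible and all remaining inadmissible attributes. Each combination of values defines a *stratum* with its own proxy distributions. The runtime experiments in [1], for instance, use 20 conditioning attributes and 50,000 records. In such a table, one cannot expect to learn the distribution inside each stratum.

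The fairness policy offers some hope, because it makes the latent weights and label probabilities common to many strata. We therefore ask: **how many records per stratum are needed to identify the common part of the policy?** Two instances of our results show what can go wrong.

**Example 1 (Hidden dependence).** Three latent states have label rates $0.1$, $0.5$ and $0.9$. Their weights are $(0.49,0.02,0.49)$ in one sensitive group and $(0.01,0.98,0.01)$ in the other, so $L$ almost reveals the sensitive attribute. With six records per stratum, the data can have exactly the same distribution as under a policy in which $L$ is independent of the group. This holds however many strata there are. Seven records per stratum tell the two cases apart.

**Example 2 (Hidden irrelevance).** Three equally likely states have label rates $(0.01,0.5,0.99)$ under one policy and $(0.49,0.5,0.51)$ under another. The latent attribute is highly predictive in the first case and nearly useless in the second. The two can be indistinguishable with five records per stratum, but not with six.

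### 1.2 Contributions

For a binary label, we determine for **every pair** of distinct policies the least stratum size that is guaranteed to distinguish them.

| The two policies have | Records per stratum |
|---|---|
| different base rates | $1$ |
| the same base rate but different label rates | $2\tau$ |
| the same base rate and label rates but different weights | $2\tau+1$ |

At the values $\tau=3$ and $\tau=6$ used in [1], identification from a binary label thus takes 7 and 13 records per stratum. We also find the exact threshold for richer labels (Corollary 1), derive a limit on fairness audits (Corollary 2), and determine the total sample complexity (Theorem 5).

**Challenges.** The proxy distributions are unknown and unrestricted across strata. Averaging them destroys conditional independence, so the strata cannot simply be pooled. A lower bound must defeat every statistic while keeping the latent weights exactly equal across strata and every proxy of full rank.

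**Technical overview.** Our estimator uses determinant identities in which the proxies contribute only a positive common factor. For the lower bounds, convex duality turns distinguishability into the existence of a polynomial with prescribed signs. We show that latent states can be removed from such a polynomial one at a time, each lowering its degree by at least two. The result for all pairs of binary policies also uses a factorization of the difference of two rational functions.

**Roadmap.** Sections 2 and 3 set up the problem. Section 4 gives the identities and the estimator, Section 5 the matching lower bounds, and Section 6 the sample complexity. Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries

### 2.1 The Latent-Augmented Policy

The model of [1] has sensitive attributes $\mathcal S$, admissible attributes $\mathcal A$, additional attributes $\mathcal W$, two proxy blocks $X_1,X_2$, and other inadmissible attributes $\mathcal I_o$. The latent attribute $L$ is independent of $(\mathcal S,\mathcal I_o,\mathcal A,\mathcal W)$. Each proxy has parents $(L,\mathcal S,\mathcal I_o,\mathcal A)$, and the label $Y$ has parents $(L,\mathcal A,\mathcal W)$. All domains are finite.

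We work at a fixed value of $\mathcal A$, so a stratum is a value of $(\mathcal S,\mathcal I_o)$. If additional attributes are present, we assume that they are independent of the stratum and let $Y$ denote the pair $(\mathcal W,Y)$.

**Definition 1 (Policy).** A *policy* $\theta$ consists of positive *weights* $\pi_l=\mathbb P[L=l]$ and positive probability vectors $q_l=\mathbb P[Y=\cdot\mid L=l]$ for $l\in[\tau]$, up to a permutation of the states. Its *label table* is $\{q_1,\dots,q_\tau\}$ and its *base rate* is $\sum_l\pi_lq_l$. It has *rank* $k$ if the $q_l$ span a space of dimension $k$ and any $k$ of them are linearly independent.

We consider policies of rank $2\le k\le\tau$ and write
$$r=\tau-k+2.$$
For a binary label, $q_l=(1-\lambda_l,\lambda_l)$ with distinct *label rates* $\lambda_l$, so $k=2$ and $r=\tau$. A binary label together with an additional attribute with $w$ values generically gives $k=\min(\tau,w+1)$.

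In one stratum, the proxies are described by *channels* $A=(a_1,\dots,a_\tau)$ and $B=(b_1,\dots,b_\tau)$. Here $a_l\in\mathbb R^{\kappa_1}$ and $b_l\in\mathbb R^{\kappa_2}$ are the distributions of $X_1$ and $X_2$ given $L=l$. A record of that stratum has distribution
$$P_\theta(A,B)=\sum_{l=1}^\tau\pi_l\,a_l\otimes b_l\otimes q_l. \tag{1}$$
We assume $\kappa_1,\kappa_2\ge\tau$. Channels are *regular* if they have positive entries and full column rank, which is the generic case.

### 2.2 Polynomials

A function of a distribution $P$ on a finite set is the mean of a statistic of $n$ independent records exactly when it is a polynomial in $P$ of degree at most $n$. A monomial is estimated by a product of indicators on distinct records. We also need a standard divisibility fact.

**Lemma 1.** Let $\Delta\neq0$ be a real polynomial of degree at most one in each variable, and let the polynomial $F$ vanish at all real zeros of $\Delta$. Then $\Delta$ divides $F$. If $F$ does not change sign, then $\Delta^2$ divides $F$.

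*Proof.* No irreducible factor of $\Delta$ is repeated. Each has the form $p=p_1x+p_0$, where $p_1\ne0$ and $p_0,p_1$ do not involve the variable $x$. Substituting $x=-p_0/p_1$ shows that $p$ divides $p_1^NF$ for some $N$, so $F=pG$.

If $F$ does not change sign, then $\partial_xF$ vanishes on the zeros of $p$, where it equals $p_1G$. Hence $p$ also divides $G$. ∎

## 3 Problem Statement

The policy is common to all strata, and each stratum has its own unknown regular channels. The possible distributions of $n$ independent records from a randomly selected stratum form the set
$$\mathcal M_n(\theta)=\operatorname{conv}\{P_\theta(A,B)^{\otimes n}:A,B\text{ regular}\}.$$

**Definition 2 (Confusability).** Policies $\theta$ and $\theta'$ are *$n$-confusable* if $\mathcal M_n(\theta)\cap\mathcal M_n(\theta')\ne\emptyset$.

A point of this intersection gives a finitely supported distribution over channels for each policy. Draw the channels of each stratum independently from it. Then any dataset with at most $n$ records per stratum has the same distribution under both policies.

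For $\theta$ of rank $k$, we seek the least number $n^*(\theta)$ at which $\theta$ is confusable with no other policy of rank $k$.

## 4 Identification from Small Strata

### 4.1 Determinant Identities

For a vector $\phi$ indexed by the labels, contracting (1) gives
$$M(\phi)=\sum_y\phi_yP(\cdot,\cdot,y)=A\,\operatorname{diag}(\pi_l\,\phi\cdot q_l)\,B^\top.$$
Fix a set $J$ of $r$ states. Let $\Phi$ be the space of vectors orthogonal to the $k-2$ vectors $q_j$ with $j\notin J$. Choose $\phi_0\in\Phi$ with $\phi_0\cdot q_j\ne0$ for all $j\in J$. For sets $I$ of $r$ rows and $I'$ of $r$ columns, define
$$d_{II'}(\phi)=\det M(\phi)_{II'},\qquad 
\beta_{II'}(\phi)=\big(M(\phi_0)^\top\mathbf 1\big)_{I'}^\top\operatorname{adj}\big(M(\phi)_{II'}\big)\big(M(\phi_0)\mathbf 1\big)_I.$$
These are polynomials in $P$ of degrees at most $r$ and $r+1$.

**Lemma 2.** Let $\phi\in\Phi$, let $x_j=(\phi\cdot q_j)/(\phi_0\cdot q_j)$ and $w_j=\pi_j\,\phi_0\cdot q_j$ for $j\in J$, and let $D=\sum_{I,I'}d_{II'}(\phi_0)^2$. Then $D>0$ and
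$$\sum_{I,I'}d_{II'}(\phi_0)\,d_{II'}(\phi)=D\prod_{j\in J}x_j, \tag{2}$$
$$\sum_{I,I'}d_{II'}(\phi_0)\,\beta_{II'}(\phi)=D\sum_{l\in J}w_l\prod_{j\in J\setminus\{l\}}x_j. \tag{3}$$

*Proof.* The matrix $M(\phi_0)$ has rank $r$, so $D>0$. Put $\hat A=A_{IJ}$ and $\hat B=B_{I'J}$. Then $M(\phi)_{II'}=\hat A\operatorname{diag}(w_jx_j)\hat B^\top$, which gives (2).

The columns of $A$ and $B$ sum to one, so the two vectors in $\beta_{II'}$ are $\hat Bw$ and $\hat Aw$. Since the adjugate reverses products,
$$\beta_{II'}(\phi)=\det\hat A\det\hat B\sum_lw_l^2\prod_{j\ne l}w_jx_j=d_{II'}(\phi_0)\sum_lw_l\prod_{j\ne l}x_j.$$
This gives (3). ∎

### 4.2 Identifiability

**Theorem 1.** Let $\theta$ and $\theta'$ have rank $k$. If they are $2r$-confusable, they have the same label table. If they are $(2r+1)$-confusable, they are equal.

*Proof.* For any $\phi$, the rank of $M(\phi)$ is the number of states with $\phi\cdot q_l\ne0$. Hence the average of $\sum_{I,I'}d_{II'}(\phi)^2$ over strata is zero exactly when $\phi$ annihilates at least $k-1$ of the $q_l$. This average is determined by the distribution of $2r$ records.

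Call the span of $i$ of the $q_l$ an *$i$-flat*. The zero set above is the union of the annihilators of the $(k-1)$-flats, so it determines these flats.

We now descend as in Kruskal's permutation lemma [3]. Let $2\le i\le k-1$, and let $U$ be a subspace of dimension $i-1$ containing exactly $j$ of the $q_l$. Distinct $i$-flats through $U$ use disjoint sets of $i-j$ further vectors, so there are at most $1+(\tau-i)/(i-j)$ of them. Their number is therefore $\tau-i+1$ exactly when $j=i-1$, that is, when $U$ is a flat. Thus the $i$-flats determine the $(i-1)$-flats. Finally, the $1$-flats determine the probability vectors $q_l$.

Now suppose the label table is known. For a state $l$, take $J\ni l$ and $\phi\in\Phi$ with $x_l=0$ and all other $x_j\ne0$. This is possible because any $k$ of the $q_j$ are independent. The average of (3) divided by the average of $D$ is a known nonzero multiple of $\pi_l$. Both averages are determined by the distribution of $2r+1$ records. ∎

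### 4.3 The Complete Estimator

For a binary label, take $\phi_0=(1,1)$ and $\phi=(t,t-1)$. The right sides of (2) and (3) become $D\chi(t)$ and $D\psi(t)$, where
$$\chi(t)=\prod_l(t-\lambda_l),\qquad\psi(t)=\sum_l\pi_l\prod_{j\ne l}(t-\lambda_j).$$

**Algorithm 1 (Binary label).**

1. Split each stratum into disjoint groups of $2\tau+1$ records and discard the remainder.
2. In each group, compute unbiased estimates of $D$ and of the coefficients of $t$ on the left sides of (2) and (3), as in Section 2.2.
3. Average over all groups. Divide by the averaged estimate of $D$ to obtain $\hat\chi$ and $\hat\psi$.
4. Return the roots $\hat\lambda_l$ of $\hat\chi$ and the weights $\hat\pi_l=\hat\psi(\hat\lambda_l)/\hat\chi'(\hat\lambda_l)$. Report failure if a denominator vanishes or a root is not real.

For fixed $\tau,\kappa_1,\kappa_2$, this takes linear time once the records are hashed by stratum. It never estimates a channel.

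## 5 Lower-Bound Analysis

We first develop two tools in Section 5.1. We then treat the label table in Section 5.2, the weights in Section 5.3, and all pairs of binary policies in Section 5.4.

### 5.1 Certificates and Peeling

Choose linear coordinates on each proxy space in which the first coordinate is the sum of the entries and the uniform distribution is $(1,0)$. Then $a_l=(1,u_l)$ and $b_l=(1,v_l)$, and (1) becomes
$$P_\theta(u,v)=\sum_l\pi_l\,(1,u_l)\otimes(1,v_l)\otimes q_l.$$
Let $V_\theta$ be the set of these tensors over **all real** $u,v$, including singular channels and channels with negative entries.

**Definition 3 (Certificate).** A *certificate of degree $n$* for sets of tensors $U_1,\dots,U_m$ is a list of polynomials $f_1,\dots,f_m$ of degree at most $n$ such that $\sum_if_i=0$, each $f_i$ is nonnegative on $U_i$, and some $f_i$ is positive somewhere on $U_i$.

A tensor lying in every $U_i$ is a *common point*. All the $f_i$ vanish at a common point.

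**Lemma 3.** If $V_{\theta_1},\dots,V_{\theta_m}$ have no certificate of degree $n$, then the relative interiors of the sets $\mathcal M_n(\theta_i)$ have a point in common.

*Proof.* Two nonempty convex sets in a finite-dimensional space with disjoint relative interiors can be properly separated [14, Theorem 11.3]. If the conclusion fails, apply this to $\prod_i\mathcal M_n(\theta_i)$ and the diagonal subspace. We obtain linear functionals $\varphi_i$ with $\sum_i\varphi_i=0$ such that $\sum_i\varphi_i(Q_i)$ is nonnegative and not identically zero on the product.

Choose constants $\gamma_i\le\inf_{\mathcal M_n(\theta_i)}\varphi_i$ with sum zero, and put $f_i(P)=\varphi_i(P^{\otimes n})-\gamma_i$. These form a certificate for the tensors with regular channels. By continuity, the inequalities hold for all stochastic channels.

The substitution $(u,v)\mapsto(\epsilon u,\epsilon v)$ acts on tensors by a linear map $T_\epsilon$ that does not depend on the policy. For fixed real $(u,v)$ and small $\epsilon>0$, it produces stochastic channels. Expand $f_i\circ T_\epsilon=\sum_e\epsilon^ef_{i,e}$, and take the least $e$ for which some $f_{i,e}$ is not identically zero on $V_{\theta_i}$. Letting $\epsilon\downarrow0$ shows that $(f_{i,e})_i$ is a certificate for the $V_{\theta_i}$, a contradiction. ∎

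To *freeze* a parameter $u_l$ or $v_l$ means to give it one fixed value in all policies under consideration. This replaces each $V_{\theta_i}$ by a subset $U_i$. Certificates and common points always refer to the current sets $U_i$. We write $F_i=f_i\circ P_{\theta_i}$, a polynomial in the free parameters.

**Lemma 4 (Peeling).** Suppose that $q_l$ is the same in all policies and that, for a certificate of degree $n$, some $F_i$ depends on $u_l$. After freezing $v_l$ at a suitable value, there is a certificate of degree $n-2$. The new $F_i$ do not depend on $u_l$, nor on any parameter on which none of the old $F_i$ depended. The same holds with $u$ and $v$ exchanged.

*Proof.* Freeze $v_l$ at a value that preserves the dependence on $u_l$. Let $e\ge1$ be the largest degree of any $F_i$ in $u_l$. Choose a direction $x$ for $u_l$ such that $\partial_x^eF_i\not\equiv0$ for some $i$.

Along any line in direction $x$, each $F_i$ is a nonnegative polynomial of degree at most $e$. Hence $e$ is even and $\partial_x^eF_i\ge0$.

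Changing $u_l$ by $x$ changes $P_{\theta_i}$ by $\pi_l^{(i)}E$, where $E=(0,x)\otimes(1,v_l)\otimes q_l$ does not depend on $i$. The polynomials $g_i=\partial_E^ef_i$ have degree at most $n-2$, sum to zero, and satisfy
$$g_i\circ P_{\theta_i}=(\pi_l^{(i)})^{-e}\,\partial_x^eF_i.$$
All the claims follow. ∎

### 5.2 The Label Table Needs $2r$ Records

Write $c_l=\pi_lq_l$. These vectors determine the policy.

**Lemma 5.** Suppose that $c_l=c_l'$ for $l\ge3$, and that the pairs $(c_1,c_2)$ and $(c_1',c_2')$ have the same sum and the same span. If $u_1,u_2,v_1,v_2$ are free, there is no certificate of degree $3$ for $\theta,\theta'$.

*Proof.* If $u_1=u_2$, the first two states contribute $a_1\otimes(b_1\otimes c_1+b_2\otimes c_2)$. The other policy reproduces this term by changing $v_1$ and $v_2$. So these are common points, as are the points with $v_1=v_2$.

Given any parameters, replace $u_1$ by $u_2+s(u_1-u_2)$ and $v_2$ by $v_1+t(v_2-v_1)$. The tensor is affine in $(s,t)$. Thus $F_i$ becomes a nonnegative polynomial of degree at most $3$ that vanishes on both axes. By Lemma 1 it is divisible by $s^2t^2$, so it is zero. Setting $s=t=1$ gives $F_i\equiv0$ for both policies. ∎

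**Theorem 2.** Every policy of rank $k$ is $(2r-1)$-confusable with arbitrarily close policies of rank $k$ that have a different label table.

*Proof.* For small $\epsilon>0$, set $c_1'=c_1+\epsilon c_2$ and $c_2'=(1-\epsilon)c_2$, and keep the other states. This preserves the rank and changes the label table. Suppose there is a certificate of degree $2r-1$.

We claim that Lemma 4 can be applied to $u_l$ for $\tau-k$ different states $l\ge3$. Suppose a set $R$ of fewer states has been peeled. Then $S=\{3,\dots,\tau\}\setminus R$ has at least $k-1$ elements.

If no $F_i$ depends on any $u_l$ with $l\in S$, then no $F_i$ depends on any $u_l$ with $l\ge3$. We may set all of these equal to $u_1$ without changing $F_i$. The tensor becomes
$$a_1\otimes\sum_lb_l\otimes c_l+(a_2-a_1)\otimes b_2\otimes c_2.$$
The other policy reproduces the second term by rescaling $a_2-a_1$. It reproduces the first by adjusting $v_l$ for $l\in S\cup\{1\}$. This is possible because $\sum_lc_l=\sum_lc_l'$ and, under either policy, the vectors of these states span the common $k$-dimensional space. The tensor is therefore a common point, and both $F_i$ vanish identically. This contradiction proves the claim.

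After $\tau-k$ peelings, the degree is at most $2r-1-2(\tau-k)=3$, contradicting Lemma 5. Lemma 3 completes the proof. ∎

### 5.3 The Weights Need One More Record

We prove this bound for a finite family of policies, as Section 6 requires.

**Theorem 3.** Fix a label table of rank $k$ and a vector $\delta\ne0$ with $\sum_l\delta_lq_l=0$. Let $\theta_1,\dots,\theta_m$ have this label table and weights $\pi^{(i)}=\pi+s_i\delta$. Then the relative interiors of the sets $\mathcal M_{2r}(\theta_i)$ have a point in common. In particular, any two policies with the same label table and base rate are $2r$-confusable.

*Proof.* Suppose there is a certificate of degree $2r$.

*Step 1: reduce the degree to four.* Suppose the $u_l$ have been peeled for $l\in R$, where $|R|\le\tau-k$. Every point at which all $u_l$ are equal is common. Indeed, it has the form $a\otimes\sum_l\pi_l^{(i)}b_l\otimes q_l$, the base rates agree, and the $q_l$ with $l\notin R$ span. So a nonzero $F_i$ must depend on some $u_l$, necessarily with $l\notin R$.

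We can therefore peel until $|R|=\tau-k$. In each round, choose a state with $\delta_l=0$ if one is available. Any $k$ of the $q_l$ are independent, so at most $\tau-k-1$ states have $\delta_l=0$. In some round, then, none is available. We end with a certificate of degree $4$ in which no $F_i$ depends on any $u_l$ with $\delta_l=0$.

*Step 2: reduce the degree to two.* Let $T=[\tau]\setminus R$. The $q_l$ with $l\in T$ form a basis of the span, so there are vectors $\eta_l$ with
$$\sum_{l\in R}\delta_l\,v_l\otimes q_l+\sum_{l\in T}\eta_l\otimes q_l=0.$$
Let $v^{(i)}$ take the frozen values on $R$. For $l\in T$, put
$$v_l^{(i)}=\begin{cases}\eta_l/\delta_l&\text{if }\delta_l\ne0,\\ s_i\eta_l/\pi_l&\text{if }\delta_l=0.\end{cases}$$
Then $\sum_l\pi_l^{(i)}v_l^{(i)}\otimes q_l$ does not depend on $i$.

Take any vectors $x_l$ with $x_l=0$ whenever $\delta_l=0$, and put $u_l^{(i)}=x_l/\pi_l^{(i)}$. The whole tensor $P_{\theta_i}(u^{(i)},v^{(i)})$ is now independent of $i$, so it is a common point. By the last sentence of Step 1, $F_i(u,v^{(i)})=0$ for every $u$.

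A nonzero $F_i$ must thus depend on $v_j$ for some $j\in T$. Peeling $v_j$ freezes $u_j$ and leaves a certificate of degree $2$.

*Step 3: exclude degree two.* Translate all $u_l$ so that the frozen value of $u_j$ is $0$. This is a linear change of tensor coordinates. As in Step 1, points with $u=0$ are common. Each $F_i$ is nonnegative, has degree at most two in $u$, and vanishes at $u=0$. It is therefore homogeneous of degree two in $u$.

The tensor coordinates that involve $u$ are those of
$$P^+=\sum_l\pi_l^{(i)}\,u_l\otimes(1,v_l)\otimes q_l.$$
Let $g_i$ be the part of $f_i$ that is quadratic in these coordinates. It involves no other coordinates, because $\deg f_i\le2$. So $F_i=g_i(P^+)$ and $\sum_ig_i=0$.

The range of $P^+$ is the same for every $i$, since the weights can be absorbed into the $u_l$. On this range the $g_i$ are nonnegative and sum to zero. Thus every $F_i$ vanishes, a contradiction. Lemma 3 completes the proof. ∎

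### 5.4 Binary Labels Below $2\tau$ Records

Theorem 2 confuses a policy with certain neighbours. For a binary label, the failure extends to every pair with the same base rate.

**Theorem 4.** Any two binary-label policies with the same base rate are $(2\tau-1)$-confusable.

*Proof.* Lemmas 5 and 3 cover $\tau=2$, so let $\tau\ge3$. We may assume $\kappa_1=\kappa_2=\tau$, since larger alphabets are obtained by composing with fixed regular channels. Use label coordinates in which $q_l=(1,\lambda_l)$, and let $(1,\bar\lambda)$ be the base rate. Suppose $(f,-f)$ is a certificate of degree $2\tau-1$ for $V_\theta,V_{\theta'}$.

*Step 1: $f$ vanishes on every tensor with label marginal $(1,\bar\lambda)$ that lies in $U\otimes U'\otimes\mathbb R^2$ for hyperplanes $U,U'$.*

Choose distinct $\xi_1,\dots,\xi_{\tau-1}\notin[0,1]$ and positive $\rho_j$ with $\sum_j\rho_j=1$ and $\sum_j\rho_j\xi_j=\bar\lambda$. Write
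$$\sum_l\frac{\pi_l}{t-\lambda_l}-\sum_j\frac{\rho_j}{t-\xi_j}=\frac{g(t)}{\omega(t)},\qquad\omega(t)=\prod_l(t-\lambda_l)\prod_j(t-\xi_j). \tag{4}$$
The left side is $O(t^{-3})$ at infinity, so $\deg g\le2\tau-4$. It changes sign between consecutive $\lambda_l$, so $g$ has a real linear factor. Grouping linear and quadratic factors gives a real factorization $g=h_1h_2$ with $\deg h_1,\deg h_2\le\tau-2$. Neither factor vanishes at a root of $\omega$.

Let $p_j$ be the Lagrange basis polynomials for the nodes $\xi_j$. Define vectors in $\mathbb R^{\tau-1}$ by
$$a(t)_j=\frac{h_1(\xi_j)p_j(t)}{h_1(t)},\qquad b(t)_j=\frac{h_2(\xi_j)p_j(t)}{h_2(t)}.$$
Their entries sum to one, and $a(\xi_j)=b(\xi_j)=e_j$.

The tensor $p(t)=g(t)\,a(t)\otimes b(t)\otimes(1,t)$ has polynomial entries of degree at most $2\tau-3=\deg\omega-2$. Hence the residues of $p/\omega$ sum to zero. By (4), this says
$$\sum_l\pi_l\,a(\lambda_l)\otimes b(\lambda_l)\otimes(1,\lambda_l)=\sum_j\rho_j\,e_j\otimes e_j\otimes(1,\xi_j)=:Q_{\xi,\rho}.$$
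The same construction applies to $\theta'$. Consequently, $(G\otimes H)Q_{\xi,\rho}$ is a common point for all linear maps $G,H:\mathbb R^{\tau-1}\to\mathbb R^\tau$ that preserve the sum of entries.

Now let $Q=(Q_0,Q_1)$ be a tensor near $Q_{\xi,\rho}$ with the same label marginal. The matrix $Q_1Q_0^{-1}$ has simple real eigenvalues $\tilde\xi_j$ near the $\xi_j$. Let $\tilde G$ be its eigenvector matrix, normalized to have column sums one. Write $\tilde G^{-1}Q_0=\operatorname{diag}(\tilde\rho)\tilde H^\top$, where $\tilde H$ also has column sums one. Then $Q=(\tilde G\otimes\tilde H)Q_{\tilde\xi,\tilde\rho}$, and $(\tilde\xi,\tilde\rho)$ satisfies the conditions imposed on $(\xi,\rho)$.

So $f((G\otimes H)Q)$ vanishes on an open subset of the affine space of tensors $Q$ with this marginal, and hence on all of it. Every tensor in the statement of Step 1 has the form $(G\otimes H)Q$: its total mass is one, so $U$ and $U'$ have bases of vectors whose entries sum to one.

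*Step 2: $f(P_\theta(A,B))=0$ whenever $\det A\det B=0$.*

By symmetry, let $\sum_lw_la_l=0$ with $w\ne0$. Put
$$\alpha(t)=\sum_lw_la_l\prod_{j\ne l}(t-\lambda_j),\qquad h(t)=\sum_lw_l\prod_{j\ne l}(t-\lambda_j).$$
Both have degree at most $\tau-2$, so the values of $\alpha$ lie in a hyperplane. The map $w\mapsto h$ is a bijection from $\{w:\sum_lw_l=0\}$ onto the polynomials of degree at most $\tau-2$. By perturbing $w$ and one column of $A$, and using continuity, we may assume that $h$ is nonzero at every $\lambda_l$ and $\lambda_l'$. Then $a_l=\alpha(\lambda_l)/h(\lambda_l)$.

Let $\ell=(\ell_0,\dots,\ell_{\tau-1})$ be linear functionals on the polynomials of degree at most $\tau-1$. Use the coordinates $(1,v)$ for the second proxy, indexed from $0$. Let $P(\ell)$ be the tensor whose $j$th slice in that factor is $\ell_j(\alpha(t)\otimes(1,t))$. Restrict $\ell_0$ to the affine space
$$\Lambda=\{\ell_0:\ell_0(h)=1,\ \ell_0(th)=\bar\lambda\},$$
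so that $P(\ell)$ has label marginal $(1,\bar\lambda)$.

Since $\dim\Lambda=\tau-2\ge1$, the determinant $\Delta(\ell)=\det(\ell_0,\dots,\ell_{\tau-1})$ has total degree $\tau$. It has degree at most one in each coordinate. Where it vanishes, Step 1 applies. Lemma 1 gives
$$f(P(\ell))=\Delta(\ell)\Psi(\ell),\qquad\deg\Psi\le\tau-1.$$

The functional $\ell^\theta(p)=\sum_l\pi_lp(\lambda_l)/h(\lambda_l)$ belongs to $\Lambda$. For $j\ge1$, every $\ell_j$ has a unique expression $\ell_j(p)=\sum_l\pi_lv_{lj}\,p(\lambda_l)/h(\lambda_l)$. So when $\ell_0=\ell^\theta$, the tensor $P(\ell)$ ranges over $P_\theta(A,B)$ for all real $v$. In the same way, $P(\ell)\in V_{\theta'}$ when $\ell_0=\ell^{\theta'}$.

Applying Lemma 1 on these two slices and comparing degrees gives constants $\gamma\ge0\ge\gamma'$ with
$$\Psi(\ell^\theta,\cdot)=\gamma\,\Delta(\ell^\theta,\cdot),\qquad\Psi(\ell^{\theta'},\cdot)=\gamma'\,\Delta(\ell^{\theta'},\cdot).$$
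The part of $\Psi$ of degree $\tau-1$ in $\ell_1,\dots,\ell_{\tau-1}$ cannot depend on $\ell_0$. Hence $\gamma\ell^\theta=\gamma'\ell^{\theta'}$. Evaluating at $h$ gives $\gamma=\gamma'$, so both are zero. This proves Step 2.

*Step 3: $f$ vanishes on $V_\theta$.*

By Step 2 and Lemma 1, $(\det A\det B)^2$ divides $F=f\circ P_\theta$. Given any parameters, replace $u_l$ by $u_\tau+s(u_l-u_\tau)$ for $l<\tau$, and replace $v_\tau$ by $v_1+s(v_\tau-v_1)$. The tensor is affine in $s$, so $F$ has degree at most $2\tau-1$ in $s$.

This substitution multiplies $\det A$ by $s^{\tau-1}$ and $\det B$ by $s$. Thus $s^{2\tau}$ divides $F$, which must be zero. Setting $s=1$ proves Step 3.

By symmetry, $f$ also vanishes on $V_{\theta'}$, contradicting the definition of a certificate. Lemma 3 completes the proof. ∎

### 5.5 Consequences

Theorems 1, 3 and 4 give the table in Section 1.2. For general labels we obtain the following.

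**Corollary 1 (Exact threshold).** For every policy $\theta$ of rank $k$,
$$n^*(\theta)=\begin{cases}2(\tau-k)+5&\text{if }k<\tau,\\4&\text{if }k=\tau.\end{cases}$$

*Proof.* If $k<\tau$, the $q_l$ satisfy a linear relation $\delta$, and Theorems 1 and 3 give $n^*=2r+1$. If $k=\tau$, then $r=2$, and the label table and base rate determine the weights. Theorems 1 and 2 give $n^*=4$. ∎

Additional attributes can therefore reduce the required stratum size sharply. With $\tau-1$ additional values, four records generically suffice for every $\tau$. The alternatives in Theorems 2 and 3 keep each $q_l$ in the convex hull of the original label table, so they preserve the independence of $\mathcal W$ and $L$.

**Corollary 2 (Limit on audits).** Suppose the strata are divided between two sensitive groups and each holds at most $2r$ records. Let $\theta\ne\theta'$ have the same label table and base rate. Consider a test that rejects with probability at most $\alpha$ whenever both groups follow $\theta$. For some regular channels, it also rejects with probability at most $\alpha$ when one group follows $\theta$ and the other follows $\theta'$.

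*Proof.* Draw the channels independently from the mixtures supplied by Theorem 3. The data have the same distribution in both cases, so the average rejection probability in the second case is at most $\alpha$. Some choice of channels does no better than this average. ∎

The independence check in [1] examines the latent attribute learned by a model that imposes independence. Corollary 2 concerns whether the population satisfies that assumption.

## 6 Sample Complexity

We now let stratum sizes be random. The label is binary, $\tau\ge3$, and $N$ records are drawn independently from $K$ strata with unknown probabilities.

Call an instance *$\sigma$-separated* if all weights, all gaps between label rates, and the smallest singular values of all channels are at least $\sigma$. Order the states by label rate. Let $N^*(K,\varepsilon)$ be the least $N$ for which some estimator recovers every $\pi_l$ and $\lambda_l$ within $\varepsilon$, with probability at least $2/3$, on every such instance.

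**Theorem 5.** For every sufficiently small fixed $\sigma>0$, all sufficiently small $\varepsilon>0$ and all $K\ge1$,
$$N^*(K,\varepsilon)=\Theta\!\left(\frac1{\varepsilon^2}+\frac{K^{2\tau/(2\tau+1)}}{\varepsilon^{2/(2\tau+1)}}\right).$$
The constants depend only on $\tau,\kappa_1,\kappa_2,\sigma$. Algorithm 1 attains the upper bound.

*Proof.* Put $n=2\tau+1$ and $N_{\rm eff}=N\min(1,N/K)^{n-1}$. The claim is that $N_{\rm eff}$ of order $\varepsilon^{-2}$ is sufficient and necessary.

*Upper bound.* Condition on the strata of the records, and let $G$ be the number of groups. The group statistics are independent and bounded. With probability at least $0.9$, their averages are within $O(G^{-1/2})$ of $\bar D$, $\bar D\chi$ and $\bar D\psi$, where $\bar D$ is the average of $D$ over groups. By the Cauchy–Binet formula,
$$D=\det(A^\top A)\det(B^\top B)\prod_l\pi_l^2\ge\sigma^{6\tau}.$$
The roots of $\chi$ are $\sigma$-separated, so Steps 3 and 4 of the algorithm are Lipschitz in a neighbourhood of fixed size. For large $G$, the error is therefore $O(G^{-1/2})$.

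To bound $G$ from below, count only the first $\operatorname{Poisson}(N/2)$ records. This number exceeds $N$ with probability $O(1/N)$. The stratum sizes $N_z$ are then independent Poisson variables with means $\nu_z$ summing to $N/2$. The variable $\lfloor N_z/n\rfloor$ has mean $\Theta(\nu_z\min(1,\nu_z)^{n-1})$ and variance at most a constant times its mean. The strata with $\nu_z\ge N/(4K)$ have total mean at least $N/4$. By Chebyshev's inequality, $G=\Omega(N_{\rm eff})$ with probability at least $0.9$ once $N_{\rm eff}$ is large.

*Lower bound.* Fix a label table and a vector $\delta$ as in Theorem 3. Let $\theta_s$ have weights $\pi+s\delta$, for $s$ in an open interval. Let $E_s$ be the linear span of $\mathcal M_{2\tau}(\theta_s)$, and shift the origin so that $\dim E_0$ is maximal.

By finite dimensionality, $\bigcap_sE_s$ is the intersection of finitely many $E_s$, among which we include $E_0$. Theorem 3 thus gives a distribution $Q$ in the relative interior of $\mathcal M_{2\tau}(\theta_0)$ that lies in every $E_s$.

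Choose regular channels $(A_j,B_j)$ whose tensors $P_{\theta_0}(A_j,B_j)^{\otimes2\tau}$ form a basis of $E_0$. As $Q$ is relatively interior, it is generated by a finite mixture $\mu_0$ of regular channels that gives positive mass to each basis pair.

For small $s$, the tensors of the same pairs remain independent, and so form a basis of $E_s$. Adjusting their masses by Cramer's rule gives a positive mixture $\mu_s=\mu_0+O(s)$, on the same support, that generates $Q$ under $\theta_s$. Its total mass is one because that of $Q$ is. All these instances are $\sigma$-separated for some fixed $\sigma>0$.

Take equally likely strata and draw their channels independently from $\mu_s$. Compare the data under $s$ and under $0$, conditionally on the strata of the records.

- A stratum with fewer than $n$ records has the same distribution in both cases.
- A stratum with $j\ge n$ records contributes Kullback–Leibler divergence $O(js^2)$. This holds even if its channels are revealed, by the chain rule and the positivity of all probabilities.

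A given record shares its stratum with at least $n-1$ others with probability at most $\min(1,N/K)^{n-1}$. The total divergence is therefore $O(s^2N_{\rm eff})$.

Choose $s=3\varepsilon/\|\delta\|_\infty$. A successful estimator distinguishes the two cases, so their total variation distance is at least $1/3$. Pinsker's inequality gives $N_{\rm eff}=\Omega(\varepsilon^{-2})$. ∎

## 7 Related Work

To our knowledge, the stratum size needed to identify this model has not been studied. The guarantee of Zheng, Jiang and Tan [1], like the results of Kruskal [3] and Allman, Matias and Rhodes [4] behind it, starts from the exact distribution within a stratum. Recovering latent label rates as roots of a determinantal equation is classical; see Anderson [5].

The closest techniques come from peer prediction. Kong [6] multiplies two determinants estimated on disjoint samples, so that unknown channels enter through a nonnegative factor. Lemma 2 uses this idea. Aznag et al. [8] for binary alphabets, and Kong [7] in general, prove that a nonzero polynomial dependence measure on $\tau\times\tau$ distributions that satisfies the data processing inequality has degree at least $2\tau$. They show that it is divisible by a squared determinant, which is also the last step of Theorem 4.

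Those lower bounds rely on the data processing inequality. Ours apply to arbitrary statistics, including statistics tailored to the two policies. They also give the dependence on the label rank and the extra record needed for the weights.

Vandermeulen and Scott [9] and Vandermeulen and Saitenmacher [10] find sharp group sizes for mixtures. For $m$ components, any $k$ of which are independent, groups of size $n$ suffice when $2m-1\le(k-1)n$ [10]. There, all records in a group come from one of $m$ shared components. Here, every record has its own latent state, and the number of different stratum distributions is unbounded.

The channels are incidental parameters in the sense of Neyman and Scott [11]. Eliminating them by moment identities is in the spirit of Bonhomme's functional differencing [12]. The residue identity in Theorem 4 is related to Derksen's construction showing that Kruskal's bound is sharp [13]. The use of duality and moment matching for lower bounds follows work such as Wu and Yang [15]. Canonne et al. [16] aggregate polynomial statistics over small strata to test conditional independence.

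## 8 Conclusion

We determined the stratum size at which a latent-augmented fairness policy becomes identifiable. For a binary label and $\tau\ge3$ states it is $2\tau+1$, and with two records fewer, nothing beyond the base rate is guaranteed to be identified. The total number of records can be sublinear in the number of strata, with an exponent that approaches one as $\tau$ grows.

The lower bounds are worst-case statements over regular channels, and the constants in Theorem 5 may be large. Channels that vary in a structured way across strata, or several admissible values with different label tables, may allow smaller strata. We have not analyzed those settings or evaluated the estimator empirically.
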